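# Sums of linear ratios with bounded data and uniformly random constant terms: a subexponential algorithm with ETH-optimal exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the global minimization of a sum of $p$ linear ratios in $n$ variables whose $2p$ constant terms are independent and uniform on $(0,1)$. The feasible set is any polytope in the Euclidean unit ball. The coefficient vectors are arbitrary vectors of bounded norm, and the linear parts of the denominators are nonnegative on the polytope. We give a randomized branch-and-bound algorithm whose output is always a certified $\epsilon$-optimal solution. With probability at least $1-\delta$ it solves only $\exp(O(p^{2/3}\log p))\,(\delta^{-1}\log(4/\epsilon))^{O(1)}$ linear programs. For polytopes in the $\ell_1$ unit ball and entrywise bounded coefficients, the same holds with an extra factor $O((\log n)^{1/3})$ in the exponent. Under the randomized exponential time hypothesis (ETH), the exponent $2/3$ cannot be lowered by any algorithm, even for a constant tolerance.

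**Keywords:** global optimization; fractional program; branch and bound; smoothed analysis; exponential time hypothesis

**Mathematics Subject Classification:** 90C32, 90C26, 68Q25

## 1. Introduction

This paper concerns the sum-of-linear-ratios problem

$$
(\mathrm{SLR})\quad\begin{cases}\min\ \varphi(x)=\displaystyle\sum_{i=1}^p\frac{c_i^\top x+d_i}{e_i^\top x+f_i}\\ \text{s.t. } x\in X:=\{x\in\mathbb R^n\mid Ax\le b\},\end{cases}
$$

where $p\ge2$, $A\in\mathbb R^{m\times n}$, $X$ is a nonempty polytope, and the denominators are positive on $X$. A point $x\in X$ is *$\epsilon$-optimal* if $\varphi(x)\le\min_X\varphi+\epsilon$.

The problem arises in economics [1], bond portfolio selection [2] and computer vision [3]. It may have many local minima, and it is NP-hard already for $p=2$ [4].

Research on SLR has centered on the cost of increasing $p$. One ratio reduces to a linear program (LP) [5], and two ratios can be treated by a parametric simplex method [6]. For fixed $p$, approximation schemes exist under sign conditions [7, 8]. For general $p$ the main tool is branch and bound (B&B). Kuno and Masaki [3] branch in dimension $n$. Jiao and Liu [9] and Jiao and Ma [10] branch in dimension $p$. Zhang et al. [11] and Shen et al. [12] reach dimension $p-1$. Our starting point is the algorithm of Zhang, Gao, Qiao and Sun [13]. It combines branching in dimension $p-1$ with a second-order cone relaxation, and its iteration bound has order $\epsilon^{-(p-1)/2}$.

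For unrestricted $n$ and $m$, these bounds are exponential in $p$. Random perturbation of the data often improves on the worst case [14, 15]. The closest published result of this kind that we know is due to Kelner and Nikolova [16]. It treats low-rank quasi-concave objectives, which do not include SLR, and it is exponential in the rank.

The experiments in [13] use instances whose constant terms are uniform on $(0,1)$. We show that, for data of bounded size, this feature alone removes the exponential dependence on $p$. Let $P,R\ge1$ be given integers, and assume the following.

- **(A1)** For all $x\in X$ and all $i$, we have $e_i^\top x\ge0$ and $|c_i^\top x|\le P(1+e_i^\top x)$.
- **(A2)** Either (a) $\|x\|_2\le1$ on $X$ and $\|c_i\|_2,\|e_i\|_2\le R$ for all $i$, or (b) $\|x\|_1\le1$ on $X$ and $\|c_i\|_\infty,\|e_i\|_\infty\le R$ for all $i$.
- **(A3)** After the other data are fixed, the $d_i$ and $f_i$ are drawn independently and uniformly from $(0,1)$.

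Every instance satisfies (A2) for some $R$ after rescaling $x$, and the second inequality in (A1) then holds with $P=R$. Nonrandom constant terms can be included through a variable with a fixed value. Thus $1/R$ is the size of the perturbation relative to the data. Put $\lambda=1$ in case (a) and $\lambda=\log(2n+1)$ in case (b), and define

$$
\kappa=(pPR)^{2/3}\lambda^{1/3}\log(2p).
$$

We prove two results under (A1)–(A3).

1. **Upper bound (Theorems 4 and 5).** A randomized B&B algorithm returns an $\epsilon$-optimal solution together with a valid lower bound. With probability at least $1-\delta$, it solves at most $\exp(O(\kappa))(\delta^{-1}\log(4/\epsilon))^{O(1)}$ LPs of polynomial size. After an initial covering step, it then branches only in dimension $O(\kappa+\log(\delta^{-1}\log(4/\epsilon)))$.
2. **Lower bound (Theorem 6).** Under randomized ETH, no algorithm achieves time $\exp((pR)^{2/3-\vartheta})$ times a polynomial, for any $\vartheta>0$. This holds for $P=2$, a constant tolerance, and $R$ of order $p^\alpha$ with any fixed rational $\alpha\in[0,1/2]$.

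So for a fixed $P\ge2$, such $R$, and inputs of size polynomial in $p$, the complexity is $\exp((pR)^{2/3\pm o(1)})$ under that hypothesis. The threshold for a bound of the form $\exp(p^{1-\Omega(1)})$ lies at perturbations of relative size $p^{-1/2}$. To our knowledge, Theorem 5 is the first bound for high-accuracy global minimization of SLR over general polytopes that is subexponential in $p$.

The upper bound has three steps. First, the attainable numerators and denominators are covered by boxes of side $\gamma$, using arguments of Maurey [17] and T. Zhang [18]. For bounded data, the logarithm of the number of boxes is roughly $\gamma^{-2}$. Second, inside one box the near-optimal set behaves at every scale like a set of dimension roughly $p\gamma$. As in [13], the count comes from a ratio of volumes, but here the volumes are taken in the space of constant terms. This step uses Minty's parametrization [19] and the Wills functional, whose relation to Gaussian widths and covering numbers is due to Vitale [20] and Mourtada [21]. Third, such a set can be subdivided along a few random directions. We use a random matrix inequality [22], and certify the size of the pieces by blockwise nets, a device known from the approximation of radii [23].

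The choice $\gamma=p^{-1/3}$ balances the first two steps. A similar balance occurs in sequential prediction [24].

Section 2 develops and analyzes the algorithm. Section 3 applies it to the test problem of [13] and proves the lower bound. Section 4 concludes.

## 2. Theoretical framework

Throughout, $\epsilon,\delta\in(0,1/2]$, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes positive absolute constants that may change from line to line. Powers of two may have negative exponents. In statements on running time, the nonrandom data are rational and the binary digits of $d_i,f_i$ are read on demand.

### 2.1. Equivalent problems and their analysis

Let $\gamma$ be a power of two within a factor 2 of $(\lambda R^2/(pP))^{1/3}$. Then

$$
\lambda R^2\gamma^{-2}\log(2p)\le C\kappa,\qquad pP\gamma\log(2p)\le C\kappa,\qquad P\gamma\ge\tfrac12p^{-1/3}. \tag{2.1}
$$

**Lemma 1** ([17, 18])**.** *One can list at most $\exp(C\kappa)$ points so that, for each $x\in X$, some listed point $\hat x$ satisfies $|c_i^\top(x-\hat x)|\le\gamma/2$ and $|e_i^\top(x-\hat x)|\le\gamma/2$ for all $i$.*

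*Proof.* Put $r=\gamma/2$. If $r\ge R$, the point $0$ suffices. Assume $r<R$.

In case (a), start from $\hat x=0$. While some $a\in\{\pm c_i,\pm e_i\}$ has $a^\top(x-\hat x)>r$, add $(r/R^2)a$ to $\hat x$. Each step lowers $\|x-\hat x\|^2$ by at least $r^2/R^2$. It therefore suffices to list all sums of at most $R^2/r^2$ such increments. There are at most $(4p+1)^{R^2/r^2}$ of them.

In case (b), $x$ is the mean of a random vector that equals $0$ or a signed coordinate vector. Let $\hat x$ be the average of $T=\lceil2R^2r^{-2}\log(8p)\rceil$ independent copies. By Hoeffding's inequality, one of the required bounds fails with probability at most $4p\exp(-Tr^2/(2R^2))<1$. It suffices to list all such averages, of which there are at most $(2n+1)^T$.

In both cases (2.1) gives the stated count. □

Let $\tau_i\le1/2$ be the power of two with $\tau_i\le f_i<2\tau_i$, and put

$$
\gamma_i=\min\{\gamma,\tau_i\},\qquad \Lambda=\sum_{i=1}^p\log(1+P\gamma/\tau_i).
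$$

For a listed point $\hat x$ and each $i$, take the square of side $\gamma$ centered at $(c_i^\top\hat x,e_i^\top\hat x)$ in the $(u,v)$-plane. Cut it into $(\gamma/\gamma_i)^2$ squares of side $\gamma_i$, and intersect these with $\{v\ge0\}$. A *box* is a product of $p$ such pieces, one for each $i$, all coming from the same $\hat x$. We retain a box if it contains $(c_i^\top x,e_i^\top x)_{i\le p}$ for some $x\in X$. One LP decides this.

Denominators can be close to zero, so we rescale each retained box. Let $\underline v_i\ge0$ be the least $v$-coordinate of its $i$th factor, and put $\nu_i=\underline v_i+\tau_i$. Let $L_i$ be the power of two with

$$
3P(1+\underline v_i)\le L_i^2\nu_i<12P(1+\underline v_i).
$$

Then $1\le L_i^2\le12P/\tau_i$. Define

$$
T_i(u,v)=\Big(\frac{u}{L_i\nu_i},\ \frac{L_iv}{\nu_i}\Big).
$$

Let $H_i$ be the image of the $i$th factor under $T_i$, and set

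$$
Q_i=T_i([0,1]\times[\tau_i,2\tau_i]),\qquad \xi_i=T_i(d_i,f_i),\qquad H=\prod_iH_i,\qquad Q=\prod_iQ_i.
$$

With $\psi(s,t)=s/t$, the restriction of SLR to the box becomes

$$
\mathrm{EP}(H)\quad\begin{cases}\min\ F_\xi(y)=\displaystyle\sum_{i=1}^pL_i^2\,\psi\Big(\frac{y_i+\xi_i}{L_i}\Big)\\ \text{s.t. } y\in K:=H\cap\{(T_i(c_i^\top x,e_i^\top x))_{i\le p}\mid x\in X\}.\end{cases}
$$

Given $\tau=(\tau_1,\dots,\tau_p)$, the sets $H,K,Q\subset\mathbb R^{2p}$ are fixed and $\xi$ is uniform on $Q$.

For $(u,v)$ in the $i$th factor and $(d,f)\in[0,1]\times[\tau_i,2\tau_i]$, assumption (A1) and $\gamma_i\le\tau_i\le1/2$ give

$$
|u+d|\le P(\tfrac32+\underline v_i)+\tfrac32\le L_i^2\nu_i,\qquad \nu_i\le v+f\le3\nu_i.
$$

Hence $(H_i+Q_i)/L_i\subset[-1,1]\times[1,3]$. Put $M=60$. On this rectangle, $\nabla^2\psi$ has norm at most $M$ and is $M$-Lipschitz. The map $\nabla\psi=(1/t,-s/t^2)$ takes values in $[1/3,1]\times[-1,1]$, where its inverse $(g_1,g_2)\mapsto(-g_2/g_1^2,1/g_1)$ is $M$-Lipschitz. Consequently, for $y,y'\in H$ and $\xi\in Q$,

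$$
\|\nabla^2F_\xi(y)\|\le M,\qquad M^{-1}\|y-y'\|\le\|\nabla F_\xi(y)-\nabla F_\xi(y')\|\le M\|y-y'\|. \tag{2.2}
$$

The diameter $h_i$ of $H_i$ is at most $2L_i\gamma_i/\nu_i$. The sides of $Q_i$ have lengths $1/(L_i\nu_i)$ and $L_i\tau_i/\nu_i$. For either side length $\sigma$, it follows that

$$
\sigma\le L_i,\qquad h_i/\sigma\le24P\gamma/\tau_i,\qquad h_i^2\le48P/\tau_i. \tag{2.3}
$$

**Theorem 1.** *The optimal value of* SLR *is the least optimal value of the problems* $\mathrm{EP}(H)$*. At most $\exp(C\kappa+2\Lambda)$ boxes are generated. With probability at least $1-\delta/3$, we have $\Lambda\le C(\kappa+\log(1/\delta))$.*

*Proof.* Lemma 1 and (A1) show that every $x\in X$ is represented in a retained box. Each listed point yields at most $\prod_i(\gamma/\gamma_i)^2\le\exp(2\Lambda)$ boxes.

Put $\beta=P\gamma$. Since $\tau_i\ge f_i/2$,

$$
\mathbb E(1+\beta/\tau_i)^{1/2}\le1+\int_0^1\min\{\sqrt{2\beta/f},\ \beta/f\}\,df\le1+\beta\big(3+\max\{0,\log(1/\beta)\}\big).
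$$

Independence and (2.1) give $\mathbb E\exp(\Lambda/2)\le\exp(C\kappa)$. Markov's inequality completes the proof. □

### 2.2. Near-optimal sets

Fix $\tau$ and a retained box. For $\eta>0$, let

$$
S_\eta(\xi)=\{y\in K\mid F_\xi(y)\le\min_KF_\xi+\eta\}.
$$

Let $Z$ be a standard Gaussian vector in $\mathbb R^{2p}$. For a nonempty compact set $S$, the *Gaussian width* is $w(S)=\mathbb E\max_{a\in S}Z^\top a$. The *Wills functional* is

$$
W(S)=(2\pi)^{-p}\int_{\mathbb R^{2p}}\exp\big(-\tfrac12\operatorname{dist}(s,S)^2\big)\,ds=\mathbb E\exp\max_{a\in S}\big(Z^\top a-\tfrac12\|a\|^2\big).
$$

Both are monotone under inclusion and invariant under isometries.

**Theorem 2.** *For all $\eta,k>0$,*

$$
\mathbb E\Big[W\big(\sqrt{k/\eta}\ \nabla F_\xi(S_\eta(\xi))\big)\ \Big|\ \tau\Big]\le\exp(k+C\Lambda).
$$

*Proof.* Fix $y^0\in K$ and $\xi^0\in Q$. For $(y,\xi)\in K\times Q$, define

$$
\Psi(y,\xi)=F_\xi(y^0)-F_\xi(y)+\sum_{i=1}^p\frac{Mh_i}{2L_i}\|\xi_i-\xi_i^0\|^2,\qquad g(y,\xi)=\nabla_\xi\Psi(y,\xi).
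$$

The $\xi$-Hessian of $F_\xi(y^0)-F_\xi(y)$ is block diagonal. Its $i$th block has norm at most $Mh_i/L_i$, because $\nabla^2\psi$ is $M$-Lipschitz. Thus $\Psi(y,\cdot)$ is convex on $Q$. The bound $\|\nabla^2\psi\|\le M$ and the first inequality in (2.3) give

$$
g(y,\xi)\in\Omega:=\prod_i[-2Mh_i,2Mh_i]^2.
$$

For $\zeta\in\mathbb R^{2p}$, put

$$
\Phi(\zeta)=\max_{(y,\xi)\in K\times Q}\big\{\Psi(y,\xi)+g(y,\xi)^\top(\zeta-\xi)\big\}.
$$

This function is convex and all its subgradients lie in $\Omega$. Convexity of $\Psi(y,\cdot)$ shows that $\Phi(\xi)=\max_{y\in K}\Psi(y,\xi)$ for $\xi\in Q$. Therefore, if $y\in S_\eta(\xi)$ and $g=g(y,\xi)$, then

$$
\Phi(\zeta)\ge\Phi(\xi)-\eta+g^\top(\zeta-\xi)\quad\text{for all }\zeta. \tag{2.4}
$$

For $s\in\mathbb R^{2p}$, let $\zeta=\zeta(s)$ minimize $\Phi(\zeta)+\frac12\|s-\zeta\|^2$. This point does not depend on $\xi$. We have $s-\zeta\in\partial\Phi(\zeta)\subset\Omega$, so

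$$
\Phi(\xi)\ge\Phi(\zeta)+(s-\zeta)^\top(\xi-\zeta).
$$

Adding (2.4) gives $(s-\zeta-g)^\top(\zeta-\xi)\ge-\eta$. Expanding the square of $(s-\zeta-g)+(\zeta-\xi)$, we obtain

$$
\|s-\xi-g\|^2\ge\|\zeta(s)-\xi\|^2-2\eta. \tag{2.5}
$$

The set $\{\xi+g(y,\xi)\mid y\in S_\eta(\xi)\}$ is a translate of $-\nabla F_\xi(S_\eta(\xi))$. Let $\chi$ be the density of $Z'=\sqrt{\eta/k}\,Z$. By a change of variables and (2.5), the Wills functional in the statement equals

$$
\int\max_{y\in S_\eta(\xi)}\chi(s-\xi-g(y,\xi))\,ds\le\exp(k)\int\chi(\zeta(s)-\xi)\,ds.
$$

Average the last integral over $\xi\in Q$. Since $s-\zeta(s)\in\Omega$, the result is

$$
\frac1{\operatorname{vol}Q}\int\Pr[\zeta(s)-Z'\in Q]\,ds\le\frac1{\operatorname{vol}Q}\int\Pr[s-Z'\in Q+\Omega]\,ds=\frac{\operatorname{vol}(Q+\Omega)}{\operatorname{vol}Q}.
$$

By (2.3) and Bernoulli's inequality, this ratio is at most $\prod_i(1+96MP\gamma/\tau_i)^2\le\exp(C\Lambda)$. □

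To use Theorem 2 we need two standard facts [25, Chapter 7]. A map that does not decrease distances does not decrease Gaussian width (Sudakov–Fernique). A subset of $S$ with pairwise distances at least $r$ has at most $\exp(Cw(S)^2/r^2)$ points (Sudakov). The next lemma is a simple instance of the relations in [21], and we prove it directly.

**Lemma 2.** *Let $k\ge1$, $\rho>0$ and $\eta=9M\rho^2$. Suppose that $\mathcal A=\sqrt{k/\eta}\,\nabla F_\xi(S_\eta(\xi))$ satisfies $W(\mathcal A)\le\exp(3k)$. Then:*

*(i) every nonempty compact $E\subset S_\eta(\xi)$ of diameter at most $4\rho$ has $w(E)\le C\rho\sqrt k$;*

*(ii) every subset of $S_\eta(\xi)$ with pairwise distances at least $\rho/8$ has at most $\exp(Ck)$ points.*

*Proof.* By (2.2), the map from $S_\eta(\xi)$ onto $\mathcal A$ multiplies distances by factors between $\sqrt k/(C\rho)$ and $C\sqrt k/\rho$.

Suppose that a compact set $\mathcal A'\subset\mathcal A$ lies within distance $r$ of one of its points. Translate that point to the origin. Jensen's inequality gives

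$$
w(\mathcal A')\le\log W(\mathcal A')+r^2/2\le3k+r^2/2. \tag{2.6}
$$

The image of $E$ therefore has width at most $Ck$, and Sudakov–Fernique gives (i).

Suppose that $\mathcal A$ contains $j=\lceil2\exp(3k)\rceil$ points with pairwise distances at least $8\sqrt k$. For each such point $a$, the probability that $a+Z$ is nearer to another of them is at most $j\exp(-8k)<1/2$. Integrating over their Voronoi cells gives $W(\mathcal A)>j/2$, a contradiction.

Hence fewer than $j$ balls of radius $8\sqrt k$, centered in $\mathcal A$, cover $\mathcal A$. By (2.6), the part of $\mathcal A$ in each ball has width at most $35k$. By Sudakov's inequality, it contains at most $\exp(Ck)$ points with pairwise distances at least $\sqrt k/C$. This proves (ii). □

### 2.3. Linear relaxation and region reduction

The algorithm works with rational constants. Truncate the binary expansions of $d_i$ and $f_i$ so that each $\tau_i$ is unchanged and $\varphi$ changes by at most $\epsilon/16$ on $X$. The partial derivatives of $\varphi$ in $d_i$ and $f_i$ are at most $(R+1)/\tau_i^2$ in absolute value, so $O(\log(pR/(\epsilon\min_i\tau_i)))$ digits suffice. Write $F$ for the resulting objective of $\mathrm{EP}(H)$. It satisfies (2.2), and $|F-F_\xi|\le\epsilon/16$ on $K$.

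Let $\mathcal D$ be the set of $z\in[-1,1]^{2p}$ for which there are $t_1,\dots,t_{2p}$ with

$$
\sum_jt_j\le1,\qquad t_j\ge2az_j-a^2\quad\text{for all }j\text{ and all }a\in\tfrac1{2p}\mathbb Z\cap[-1,1].
$$

Taking $t_j=z_j^2$ shows that $\mathcal D$ contains the unit ball. The constraints imply $z_j^2\le t_j+(4p)^{-2}$, so $\mathcal D$ lies in the ball of radius 2.

For a center $\bar y\in H$ and a radius $\rho$, define

$$
K_{\bar y}=K\cap(\bar y+\rho\mathcal D),\qquad \ell_{\bar y}(y)=F(\bar y)+\nabla F(\bar y)^\top(y-\bar y)-2M\rho^2.
$$

Taylor's theorem and (2.2) give

$$
\ell_{\bar y}\le F\le\ell_{\bar y}+4M\rho^2\quad\text{on }K_{\bar y}. \tag{2.7}
$$

Minimizing $\ell_{\bar y}$ over $K_{\bar y}$ is an LP. If $UB\ge\min_KF$, then every minimizer of $F$ over $K$ that lies in $K_{\bar y}$ also lies in the *reduced region*

$$
E_{\bar y}=\{y\in K_{\bar y}\mid\ell_{\bar y}(y)\le UB\}.
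$$

This polytope has diameter at most $4\rho$.

### 2.4. Branching rule in a random subspace

Let $E\subset\mathbb R^{2p}$ be a nonempty polytope of diameter at most $4\rho$. The rule below covers $E$ by balls of radius $\rho/8$ and verifies the cover.

Put $\varsigma=1/150$ and $\Theta_q=\{\theta\in\mathbb Z^q\mid\|\theta\|^2\le4q\}$. For $z\in\mathbb R^q$,

$$
\tfrac12\sqrt q\,\|z\|\le\max_{\theta\in\Theta_q}\theta^\top z\le2\sqrt q\,\|z\|. \tag{2.8}
$$

The lower bound follows by rounding $\sqrt q\,z/\|z\|$ to the nearest integer vector.

Let $C_1$ be a sufficiently large absolute integer. Perform the following trial for $q=1,2,\dots$ until one succeeds.

(i) Put $B=\lceil C_1p/q\rceil$. Draw matrices $\Gamma_1,\dots,\Gamma_B\in\{\pm1\}^{q\times2p}$ with independent uniform entries. For a polytope $E'$ and a point $y'\in E'$, write

$$
r_l(E',y')=\max\{\theta^\top\Gamma_l(y-y')\mid\theta\in\Theta_q,\ y\in E'\}.
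$$

Choose $y^\circ\in E$. The trial fails unless $\sum_l\Gamma_l^\top\Gamma_l\succeq\frac{qB}2I$ and $r_1(E,y^\circ)\le10q\rho$.

(ii) For each $z\in\mathbb Z^q$ with $\|z\|\le3001\sqrt q$, form the cell

$$
E^z=\{y\in E\mid\Gamma_1(y-y^\circ)\in\varsigma\rho\,(z+[-\tfrac12,\tfrac12]^q)\}.
$$

Choose a point $y^z$ in each nonempty cell.

(iii) The trial succeeds, and returns the points $y^z$, if every nonempty cell satisfies

$$
8\sum_{l=1}^Br_l(E^z,y^z)^2\le q^2B(\rho/8)^2. \tag{2.9}
$$

The subdivision thus takes place in $\mathbb R^q$.

The analysis uses the following inequality [22, Theorem 1.4]. If $\Gamma$ has $q$ rows and independent uniform sign entries, and $T$ is compact, then for every $u\ge0$, with probability at least $1-\exp(-u^2)$,

$$
\sup_{a\in T}\big|\|\Gamma a\|-\sqrt q\,\|a\|\big|\le C\Big(w(T)+u\max_{a\in T}\|a\|\Big). \tag{2.10}
$$

**Theorem 3.** *Trial $q$ solves at most $p\exp(Cq)$ LPs. If it succeeds, every point of $E$ is within $\rho/8$ of a returned point. There is an absolute constant $C_2$ such that the trial succeeds with probability at least $1/2$ whenever $q\ge C_2w(E)^2/\rho^2$.*

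*Proof.* By a volume comparison, a ball of radius $3001\sqrt q$ in $\mathbb R^q$ contains at most $\exp(Cq)$ integer points. This gives the number of LPs.

Suppose that the trial succeeds. By (2.8), $\|\Gamma_1(y-y^\circ)\|\le20\sqrt q\,\rho$ on $E$, so the cells cover $E$. For $y\in E^z$, the matrix test in (i) and (2.8) give

$$
\frac{qB}2\|y-y^z\|^2\le\sum_l\|\Gamma_l(y-y^z)\|^2\le\frac4q\sum_lr_l(E^z,y^z)^2.
$$

Hence $\|y-y^z\|\le\rho/8$ by (2.9).

It remains to estimate the probability of success. Apply (2.10) to the stacked matrix with $qB\ge C_1p$ rows and to the unit sphere, whose width is at most $\sqrt{2p}$. For large $C_1$, the matrix test passes with probability at least $3/4$.

Next take $T=E-E$, and let $D_l$ be the left side of (2.10) for $\Gamma_l$. We have $w(T)=2w(E)$. Since $T$ is symmetric, $\max_T\|a\|\le Cw(T)$. Integrating (2.10) gives $\mathbb ED_l^2\le Cw(E)^2$. For large $C_2$, Markov's inequality shows that, with probability at least $3/4$,

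$$
D_1^2+\frac1B\sum_lD_l^2\le\varsigma^2q\rho^2.
$$

Assume both events. Then $r_1(E,y^\circ)\le2q(4+\varsigma)\rho\le10q\rho$. For $y\in E^z$ we have $\|\Gamma_1(y-y^z)\|\le\varsigma\rho\sqrt q$, and hence $\|y-y^z\|\le2\varsigma\rho$. It follows that $r_l(E^z,y^z)\le2\sqrt q\,(2\varsigma\rho\sqrt q+D_l)$, and so

$$
8\sum_lr_l(E^z,y^z)^2\le320\,\varsigma^2q^2B\rho^2.
$$

Since $320\varsigma^2<1/64$, condition (2.9) holds. □

### 2.5. Random-subspace branch-and-bound algorithm

**Algorithm (RSBB)**

**Step 0. (Initialization).** Construct the boxes of Section 2.1 and truncate the constants as in Section 2.3. For each retained box, run Steps 1–4. Start with $UB=+\infty$, with the list $\Xi$ containing only the lower corner of $H$, and with $\rho$ the least power of two that is at least $\max\{1,\operatorname{diam}H\}$.

**Step 1. (Bounding).** For each $\bar y\in\Xi$ with $K_{\bar y}\neq\emptyset$, minimize $\ell_{\bar y}$ over $K_{\bar y}$. Use the value of $F$ at the solution to update $UB$ and the incumbent. Let $LB$ be the least of these LP values.

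**Step 2. (Termination).** If $UB-LB\le\epsilon/2$, finish this box.

**Step 3. (Reduction and branching).** Apply the rule of Section 2.4 to each nonempty $E_{\bar y}$, $\bar y\in\Xi$.

**Step 4. (Merging).** From all returned points, greedily select a maximal subset with pairwise distances at least $\rho/8$. Round these points down to the grid of mesh $\rho/(8p)$ anchored at the lower corner of $H$. Let $\Xi$ be the set of rounded points, halve $\rho$, and return to Step 1.

**Step 5. (Output).** When all boxes are finished, return the point $x\in X$ belonging to the best incumbent. Also return the lower bound $\min LB-\epsilon/16$, where the minimum is over the final values of $LB$ for the boxes.

**Theorem 4.** *Assume* (A1) *and* (A2)*. For every choice of $d_i,f_i\in(0,1)$,* RSBB *terminates with probability one. Its lower bound is valid, and the value of $\varphi$ at the returned point exceeds it by at most $\epsilon$. For each box, Step 1 is executed at most $J=C\log\big(pP/(\epsilon\min_i\tau_i)\big)$ times.*

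*Proof.* Fix a box and a minimizer $y^*$ of $F$ on $K$. We claim that, at Step 1, some $\bar y\in\Xi$ is within $\rho$ of $y^*$. This holds initially. If it holds in one round that reaches Step 3, then $y^*\in E_{\bar y}$. By Theorem 3, a returned point is within $\rho/8$ of $y^*$. Selection adds at most $\rho/8$ to the distance. Rounding stays in $H$ and adds at most $\rho/4$. The claim therefore holds with $\rho/2$ in the next round.

The claim and (2.7) show that, after Step 1,

$$
LB\le\min_KF\le UB\le LB+4M\rho^2. \tag{2.11}
$$

The box is finished at the latest when $8M\rho^2\le\epsilon$. The bound on $h_i^2$ in (2.3) now gives the bound on the number of rounds. Each call of the branching rule ends with probability one, by Theorem 3.

Truncation changes objective values by at most $\epsilon/16$. So the output bound is valid, and the final gap is at most $\epsilon/2+\epsilon/8$. □

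**Theorem 5.** *Assume* (A1)–(A3)*, and put $k_0=\kappa+\log(\delta^{-1}\log(4/\epsilon))$. With probability at least $1-\delta$ over the constant terms and the random matrices, every branching trial of* RSBB *has $q\le Ck_0$, and the number of LPs solved is at most*

$$
\exp(Ck_0)=\exp\!\big(C(pPR)^{2/3}\lambda^{1/3}\log(2p)\big)\,\Big(\frac{\log(4/\epsilon)}\delta\Big)^{C}.
$$

*On the same event, the running time is at most $\exp(Ck_0)$ times a polynomial in the length of the nonrandom data.*

*Proof.* By Theorem 1, we have $\Lambda\le Ck_0$ with probability at least $1-\delta/3$. Condition on such a $\tau$. There are then at most $\exp(Ck_0)$ boxes. Moreover,

$$
\log(1/\tau_i)\le\Lambda+\log(1/(P\gamma))\le Ck_0,
$$

so $J\le\exp(Ck_0)$. The possible pairs of a box and a radius $\rho$ are determined by $\tau$, and there are at most $\exp(Ck_0)$ of them.

Take $k=C_3k_0$ with a large absolute constant $C_3$. For each pair, apply Theorem 2 with $\eta=9M\rho^2$. The expectation there is at most $\exp(2k)$. By Markov's inequality, the hypothesis of Lemma 2 fails with probability at most $\exp(-k)$. For large $C_3$, it holds for all pairs simultaneously with probability at least $1-\delta/3$. Fix constant terms for which it does.

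In a round that reaches Step 3, (2.11) gives $\epsilon<8M\rho^2$. By (2.7) and (2.11), every $y\in E_{\bar y}$ satisfies $F(y)\le\min_KF+8M\rho^2$. Passing from $F$ to $F_\xi$ adds at most $\epsilon/8<M\rho^2$. Hence

$$
E_{\bar y}\subset S_{9M\rho^2}(\xi).
$$

By Lemma 2(ii), Step 4 keeps at most $\exp(Ck)$ centers. The whole run therefore calls the branching rule at most $\exp(Ck)$ times.

By Lemma 2(i) and Theorem 3, every trial with $q\ge Ck$ succeeds with probability at least $1/2$, conditionally on the past. The probability that some call goes beyond $q=\lceil Ck\rceil+j$ is thus at most $\exp(Ck)2^{-j}$. This is at most $\delta/3$ for a suitable $j=O(k)$. Outside this event, Theorem 3 bounds the total number of LPs by $p\exp(Ck)\le\exp(Ck_0)$. The three failure probabilities add up to at most $\delta$.

For the running time, take all chosen points to be basic solutions of the corresponding LPs. The centers lie on prescribed grids, and $UB$ is the value of $F$ at a solution from Step 1. Bit lengths therefore do not accumulate between rounds. Every LP has size polynomial in the input length, $k$ and $\log(1/\epsilon)$. The enumerations, matrix tests and greedy selections take time polynomial in the input length and $\exp(k)$. □

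**Remark 1.** The algorithm does not use $\delta$. The randomness of the constant terms is needed only for the bound on the work, and not for the validity of the output.

## 3. Random test problems

This section considers two families of instances. The first is the one used in [13]. The second shows that the exponent in Theorem 5 is best possible under randomized ETH.

### 3.1. The standard family

**Problem 1** ([13])**.** Minimize $\varphi$ over $\{x\ge0\mid Ax\le b\}$. The entries of $A$, $b$, $c_i$ and $e_i$ are uniform on $[0,10]$, the constant terms are uniform on $(0,1)$, and all are independent.

**Corollary 1.** *Let $m\ge\log(n/\delta)$. After rescaling $x$, with probability at least $1-2\delta$,* RSBB *finds a certified $\epsilon$-optimal solution of Problem 1 using at most*

$$
\exp\!\big(Cp^{2/3}(\log(2n+1))^{1/3}\log(2p)\big)\,\big(\delta^{-1}\log(4/\epsilon)\big)^C
$$

*LPs.*

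*Proof.* A column of $A$ has sum at most $10s$ with probability at most $s^m/m!\le(\mathrm es/m)^m$. Take $s=m/\mathrm e^2$. With probability at least $1-n\mathrm e^{-m}\ge1-\delta$, every column sum exceeds $10m/\mathrm e^2$. Adding the constraints then gives $\|x\|_1\le\mathrm e^2<8$ on the feasible set. In the variable $x/8$, assumptions (A1) and (A2)(b) hold with $P=R=80$. Apply Theorems 4 and 5. □

### 3.2. A hard family

By the sparsification lemma [26], randomized ETH can be stated as follows: for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $s$ clauses in time $O(2^{cs})$.

We use Dinur's quasi-linear PCP theorem [27], combined with the standard reduction to bounded occurrence [28]. These give an absolute constant $c_0>0$ and a polynomial-time map from formulas with $s$ clauses to formulas with $N\le s(\log s)^{O(1)}$ variables, with the following properties:

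- Each clause has three literals, counted with multiplicity, and each variable occurs a bounded number of times.
- A satisfiable formula is mapped to a satisfiable formula.
- An unsatisfiable formula is mapped to one in which every assignment violates at least $c_0N$ clauses.

Taking disjoint copies, we may assume $N\ge s$.

The polytope must be chosen before the constant terms are drawn. We therefore give each literal a group of ratios. A solution can pick the ratio in the group whose $d_i$ is smallest, and then pick from a list of directions the one that cancels the effect of its $f_i$.

**Problem 2.** Fix such a formula, with $N$ large, and a rational $\alpha\in[0,1/2]$. Let $G$ be the least positive integer for which $p=4NG$ and $R_0=\lceil p^\alpha\rceil$ satisfy $GR_0\ge\lceil\sqrt N\rceil\lceil\log_2N\rceil$. Then

$$
\sqrt N\log N\le GR_0\le C\sqrt N\log N. \tag{3.1}
$$

The upper bound follows from minimality if $G\ge2$, and from $\alpha\le1/2$ if $G=1$. Put $a=1/(20\lceil\sqrt N\rceil)$, so that $a^2N\to1/400$.

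Assign to each of the $2N$ literals $\ell$ its own group $I_\ell$ of $G$ ratios. For each ratio $i$ in these groups and each $t\in\{1,1+1/N,\dots,2\}$, introduce a variable $z_{it}\ge0$. Write $\zeta_i=\sum_tz_{it}$ and $Y_\ell=\sum_{i\in I_\ell}\zeta_i$, and impose

$$
Y_\ell+Y_{\neg\ell}=1\ \text{ for each literal }\ell,\qquad Y_{\ell_1}+Y_{\ell_2}+Y_{\ell_3}\ge1\ \text{ for each clause }\ell_1\vee\ell_2\vee\ell_3.
$$

These constraints are feasible, for instance with all $Y_\ell=1/2$, and they imply $\sum_i\zeta_i=N$. For the ratios in the groups, define

$$
u_i=-2a\sum_ttz_{it},\qquad v_i=-s_i,\qquad s_i=a\sum_tt^3z_{it},\qquad \pi_i=a\sum_tz_{it}/t.
$$

The other $2NG$ ratios supply the linear cost $\Pi=\sum_i\pi_i\le aN$. For them, set $v_i=0$ and $u_i=\Pi/(2NG\mu)$, where $\mu\in[1/2,1]$ is a rational number within $1/N$ of $R_0\log(1+1/R_0)$.

With $U_i=1+d_i/R_0$ and $V_i=1+f_i/R_0$, the objective is

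$$
\varphi=\sum_{i=1}^p\frac{R_0(1+u_i)+d_i}{R_0(1+v_i)+f_i}=\sum_{i=1}^p\frac{U_i+u_i}{V_i+v_i}.
$$

We check that this fits the model. The vector $y=(u_i,v_i)_{i\le p}$ satisfies $\|y\|^2\le82a^2N\le1$ and $\|y\|_\infty\le8a\le1/3$.

For (A2)(a), use the variable $x=(1/3,\ y/3,\ z/(3N))$. For (A2)(b), pad $y$ with zeros to the least power-of-two length $n'$, and let $\mathsf H$ be the Sylvester–Hadamard matrix of order $n'$. Replace the middle block of $x$ by $x'=\mathsf H^\top y/(3n')$. Then $\|x'\|_1\le1/3$ and $y=3\mathsf Hx'$.

In either case, $R_0(1+u_i)$ and $R_0(1+v_i)$ are linear forms in the first two blocks of $x$. Assumptions (A1) and (A2) hold with $P=2$ and $R=5R_0$. Also $n=O(p^2)$, and the data can be written down in time polynomial in $N$.

**Lemma 3.** *Let $\varphi_0=\sum_{i\le p}U_i/V_i$. There is an absolute constant $c_1\in(0,1)$ such that, under* (A3) *and with probability at least $0.98$,*

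$$
\begin{aligned}
\min\varphi-\varphi_0&\le-\tfrac1{400}+o(1)&&\text{if the formula is satisfiable},\\
\min\varphi-\varphi_0&\ge-\tfrac{1-c_1}{400}-o(1)&&\text{otherwise}.
\end{aligned}
$$

*Here $o(1)$ tends to zero as $N\to\infty$, uniformly in the formula.*

*Proof.* The last $2NG$ ratios contribute $\Pi\bar\mu/\mu$ to $\varphi-\varphi_0$, where $\bar\mu$ is the average of their values $1/V_i$. Each $1/V_i$ has mean $R_0\log(1+1/R_0)$ and variance at most $R_0^{-2}$. By Chebyshev's inequality, with probability at least $0.99$,

$$
|\bar\mu-\mu|\le\frac{10}{R_0\sqrt{2NG}}+\frac1N.
$$

Since $\Pi\le\sqrt N$ and $GR_0\to\infty$, the contribution is then $\Pi+o(1)$, uniformly on the feasible set.

For a ratio in a group, put

$$
\mathcal E_i=\frac{u_i}{V_i}+\frac{U_is_i}{V_i^2}+\pi_i=a\sum_tz_{it}t^3\Big[\Big(\frac1{V_i}-\frac1{t^2}\Big)^2+\frac{d_i}{R_0V_i^2}\Big]\ge0.
$$

A direct calculation gives

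$$
\Delta_i:=\frac{U_i+u_i}{V_i-s_i}-\frac{U_i}{V_i}+\pi_i=\frac{V_i}{V_i-s_i}\Big(\mathcal E_i-\frac{\pi_is_i}{V_i}\Big). \tag{3.2}
$$

The first factor on the right lies in $[1,1+16a]$. On the event above, $\varphi-\varphi_0=\sum_i\Delta_i+o(1)$, where the sum is over the ratios in the groups.

*Satisfiable case.* Fix a satisfying assignment. For each true literal $\ell$, choose $i\in I_\ell$ with the least $d_i$, choose $t$ within $1/N$ of $\sqrt{V_i}$, and set $z_{it}=1$. Set all other variables to zero. This point is feasible.

The sum of the chosen $d_i$ has mean $N/(G+1)$, so it is at most $100N/G$ with probability at least $0.99$. For a chosen ratio,

$$
\mathcal E_i\le Ca(N^{-2}+d_i/R_0),\qquad \pi_is_i/V_i=a^2t^2/V_i\ge a^2(1-2/N).
$$

For the others, $\Delta_i=0$. By (3.1) and (3.2),

$$
\sum_i\Delta_i\le-a^2N+C\Big(a^2+\frac aN+\frac{aN}{GR_0}\Big)=-\frac1{400}+o(1).
$$

*Unsatisfiable case.* Take any feasible point, and put $\omega_i=\sum_tz_{it}|t-\sqrt{V_i}|$. Since $t,V_i\in[1,2]$, we have $\omega_i\le\zeta_i\le1$ and

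$$
\pi_i\sqrt{V_i}\le a(\zeta_i+\omega_i),\qquad \frac{s_i}{V_i^{3/2}}\le a(\zeta_i+12\omega_i),\qquad \mathcal E_i\ge\frac a2\sum_tz_{it}(t-\sqrt{V_i})^2.
$$

The first two bounds give $\pi_is_i/V_i\le a^2\zeta_i^2+25a^2\omega_i$. The third, together with $25a^2|r|\le\frac a2r^2+313a^3$, gives $25a^2\omega_i\le\mathcal E_i+313a^3\zeta_i$. By (3.2), $\Delta_i\ge-a^2\zeta_i^2-Ca^3\zeta_i$. Summing,

$$
\sum_i\Delta_i\ge-a^2\sum_\ell Y_\ell^2-o(1). \tag{3.3}
$$

Set a Boolean variable to true exactly when its positive literal has $Y_\ell>1/2$. In a violated clause, all three values $Y_\ell$ are at most $1/2$, and one is at least $1/3$. There are at least $c_0N$ violated clauses, and occurrences are bounded. Hence a fixed positive fraction of the variables have $Y_\ell Y_{\neg\ell}\ge2/9$.

Since $Y_\ell^2+Y_{\neg\ell}^2=1-2Y_\ell Y_{\neg\ell}$, we get $\sum_\ell Y_\ell^2\le(1-c_1)N$ for an absolute $c_1\in(0,1)$. Substituting this in (3.3) completes the proof. □

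**Theorem 6.** *Assume randomized ETH, and put $\epsilon_0=c_1/1000$. Fix a rational $\alpha\in[0,1/2]$, a number $\vartheta\in(0,2/3)$, and either case of* (A2)*. Consider the instances satisfying* (A1)–(A3) *with $P=2$, $R=5\lceil p^\alpha\rceil$ and $n=O(p^2)$. No randomized algorithm returns, for each choice of their nonrandom data, an $\epsilon_0$-optimal solution with probability at least $9/10$ in time*

$$
\exp\big((pR)^{2/3-\vartheta}\big)\cdot(\text{input length})^{O(1)}.
$$

*Proof.* Suppose that such an algorithm exists. Given a formula with $s$ clauses, apply the PCP reduction and construct Problem 2. Run the algorithm for the stated time, generating the digits of the constant terms by coin tosses.

If it returns a feasible point, evaluate $\varphi-\varphi_0$ there to within $1/N$. Accept if the result is at most $-1/400+c_1/600$, and reject in all other cases. Since $c_1/1000<c_1/600<c_1/400$, Lemma 3 shows that the answer is correct with probability at least $0.88$ for large $s$.

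By (3.1), $pR=20NGR_0=O(N^{3/2}\log N)$. As $N\le s(\log s)^{O(1)}$, we have $(pR)^{2/3-\vartheta}=o(s)$. Thus 3-SAT is decided in randomized time $2^{o(s)}$, a contradiction. □

## 4. Conclusions

Under (A1)–(A3) with bounded $P$ and $R$, SLR can be solved to certified accuracy $\epsilon$, with high probability, in time polynomial in the input length, $\log(1/\epsilon)$ and $\exp(p^{2/3}\lambda^{1/3}\log p)$. The dimension $p-1$ of earlier branching schemes is therefore not a barrier in this model. Under randomized ETH the exponent $2/3$ is optimal. For a fixed $P\ge2$, the dependence on the noise level is also optimal in the sense of Theorem 6, down to relative size $p^{-1/2}$.

The results are asymptotic. The constants in RSBB are large, and we make no claim about its speed at the sizes tested in [13]. The lower bound uses specially chosen coefficients and the uniform law of the constant terms. It leaves open whether the fully random Problem 1, or a perturbation with a smoother density, admits a smaller exponent.
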